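# Estimating the covariance of galaxy correlation functions using pairs across catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a correlation function measured in $B$ bins is usually obtained from mock catalogs. The sample covariance needs many more than $B$ mocks, accurate mocks are few, and cheap mocks carry a systematic error. We determine how much can be gained by also counting pairs whose members lie in different catalogs. Suppose that $J$ accurate catalogs and sufficiently many approximate ones are available. Let the two-point covariances of their density fields agree to relative accuracy $\varepsilon$, and the connected parts of their covariance matrices to accuracy $\tau$. Under moment bounds, and without assuming homogeneity or Gaussianity, the matrix can be estimated with a mean square error, in every direction, of order
$$\min(\varepsilon^2,\rho/J)+\min(\varepsilon^4,B/J^2)+\min(\tau^2,B/J).$$
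Here $\rho\le1$ is a geometric factor that is small when the survey is much larger than the separations measured. We prove a matching lower bound for band powers, so the rate is optimal in the worst case. When $\rho$ and $\tau$ are negligible, the required number of accurate catalogs thus falls from order $B$ to order $\sqrt B$, and a single one reduces the error of the approximate mocks from $\varepsilon$ to $\varepsilon^2$. We also give upper bounds for $N$-point functions.

**Key words.** large-scale structure of Universe – methods: statistical – methods: data analysis

## 1. Introduction

A measured two-point correlation function (2PCF) constrains cosmology only together with its covariance matrix, and the matrix is far more expensive than the measurement. The sample covariance of $J$ mocks in $B$ bins is singular unless $J>B$. Its noise inflates parameter variances by a fraction of about $B/J$ (Hartlap et al. 2007; Dodelson & Schneider 2013). Surveys therefore use approximate mocks, which must be validated or corrected (Lippich et al. 2019; Forero-Sánchez et al. 2024).

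Keihänen et al. (2019; hereafter K19) optimized the cost of a single Landy & Szalay (1993) estimate. They showed that the random catalog can be split into subcatalogs, and the pairs across subcatalogs dropped, at almost no loss. They left open the balance of catalogs needed for the covariance matrix. The linear-construction method (Keihänen et al. 2022; Lindholm et al. 2026) later reduced the counting cost per mock, but not the number of mocks.

For the covariance, the pairs across catalogs turn out to be valuable. The cross-correlation of two independent catalogs has zero mean, and its covariance is the disconnected part of the 2PCF covariance, with the mask, shot noise, and observational effects included. A set of $J$ catalogs provides $J(J-1)/2$ such measurements. The question is how nearly independent they are, and whether anything better is possible.

Several existing methods reduce the number of mocks.

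- Model covariances can be fitted to mocks or data (Pearson & Samushia 2016; Philcox et al. 2020).
- A mock covariance can be corrected by the difference of two analytic Gaussian covariances (Chan et al. 2018).
- Control variates use cheap simulations with matched initial conditions (Chartier & Wandelt 2022; Hadzhiyska & White 2026).
- The non-Gaussian part can be estimated from squeezed and collapsed higher-order spectra (Goldstein et al. 2026).

We use neither a clustering model nor matched initial conditions.

Two earlier ideas are closest to ours. Namikawa et al. (2013), following Regan et al. (2010), estimate the noise bias in lensing of the microwave background by combining the data with an imperfect model. They note that the remaining error is of second order, and our estimator $\hat C_1$ has the same algebraic form. In statistics, inner products of independent samples are used to estimate scalars such as $\mathrm{tr}\,\Sigma^2$ from few observations (Chen et al. 2010; Kong & Valiant 2017). Our $\hat G_2$ is a matrix version of this.

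In this work we bound the error of the whole matrix (Theorem 1) and show that, for band powers, no estimator can improve on the bound by more than a constant factor (Theorem 2). To our knowledge both results are new. The gain concerns the disconnected part of the covariance. The connected part must be small, or be reproduced by the approximate mocks, and Theorem 2 shows that this restriction cannot be removed under our assumptions.

Section 2 derives the basic bias and noise terms. Section 3 treats the estimators, and Sect. 4 their optimality. Section 5 covers higher-order correlation functions, and we conclude in Sect. 6.

## 2. Theoretical results: cross counts and their noise

### 2.1. General derivation

We divide the survey into cells, which may be arbitrarily small. Cell $i$ contains $n_i$ galaxies, with expectation $\mu_i>0$, and $N_{\rm d}:=\sum_i\mu_i$. A catalog is represented by the vector $x_i:=(n_i-\mu_i)/\sqrt{\mu_i}$.

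Let $\Theta_a^{ij}=\Theta_a^{ji}$ equal one if the pair of distinct cells $i,j$ falls in bin $a$, and zero otherwise. The $B$ bins are disjoint and contain only separations up to $r_{\max}$. They may depend on the line of sight. We define
$$
P_a:=\sum_{ij}\Theta_a^{ij}\mu_i\mu_j,\qquad (A_a)_{ij}:=\Theta_a^{ij}\sqrt{\mu_i\mu_j/P_a},\qquad Q_a:=\tfrac1{\sqrt2}\,x^{T}A_ax .\tag{1}
$$
Then $\sqrt{2/P_a}\,Q_a$ is the Landy–Szalay estimate for a known mean density and an infinite random catalog. We want $C:=\mathrm{Cov}(Q)$. In these units $C=I$ for a Poisson catalog.

More generally, $x$ may be any centered random vector, such as a pixelized map, and the $A_a$ any symmetric matrices with $\mathrm{tr}\,A_aA_b=\delta_{ab}$. We write $A_v:=\sum_av_aA_a$ and $\Sigma:=\langle xx^T\rangle$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

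For symmetric matrices $H,H'$, let
$$
G(H,H')_{ab}:=\mathrm{tr}(A_aHA_bH').
$$
This is symmetric in $a,b$ and in $H,H'$. We split the covariance into its disconnected and connected parts,
$$
C=G(\Sigma,\Sigma)+T,\tag{2}
$$
which defines $T$. For a Gaussian field $T=0$.

The *cross count* of two catalogs $x,x'$ is the vector
$$
z_a(x,x'):=x^TA_ax' .
$$
For the bins (1) it equals $(DD'-DR-D'R+RR)_a/\sqrt{P_a}$, where pairs are ordered and $R$ stands for the expected density. We have the identity
$$
zz^T=G(xx^T,x'x'^T).\tag{3}
$$
Hence $\langle zz^T\rangle=G(\Sigma,\Sigma')$ for independent catalogs, whatever their distributions.

We measure the error of a symmetric estimate $\hat C$ by
$$
\mathcal E(\hat C):=\max_{|v|=1}\big\langle|(\hat C-C)v|^2\big\rangle .
$$
This bounds $\langle\|\hat C-C\|_F^2\rangle/B$, and also the mean square error of the variance assigned to any unit combination of bins. Section 3.3 relates it to parameter errors.

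### 2.2. Assumptions

We have $J\ge1$ *target* catalogs, drawn from the distribution whose covariance $C$ we want. They may be accurate simulations or, for $J=1$, the observed catalog. We also have $M\ge2$ *reference* catalogs, drawn from an approximate distribution with quantities $\Sigma_0,T_0,C_0$. All catalogs are independent, and all vectors $x$ have zero mean.

To allow for self-pairs we use weights $\omega_i\ge0$, with $\omega_i=1/\mu_i$ for galaxy catalogs and $\omega_i=0$ for maps. We put $w_{ij}:=1+\omega_i\delta_{ij}$ and
$$
\rho:=\Big\|\sum_aA_a^2\Big\|+\max_i\,\omega_i\Big\|\sum_aA_ae_ie_i^TA_a\Big\|,\tag{4}
$$
where the $e_i$ are coordinate vectors. For constants $\kappa\ge1$ and $\varepsilon,\tau\in[0,1]$ we assume the following.

1. **Binning.** $\rho\le1$, and $\omega_i\omega_j\sum_a(A_a)_{ij}^2\le1$ for all $i,j$.
2. **Field moments.** For both distributions, $\|\langle xx^T\rangle\|\le\kappa$, and $\mathrm{Var}(x^TFx)\le\kappa\sum_{ij}w_{ij}F_{ij}^2$ for every real matrix $F$.
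3. **Estimator moments.** For both distributions, $\langle[v\cdot(Q-\langle Q\rangle)]^4\rangle\le\kappa$ for every unit $v$.
4. **Accuracy of the reference.** With $\Delta:=\Sigma-\Sigma_0$, we have $-\varepsilon\Sigma_0\preceq\Delta\preceq\varepsilon\Sigma_0$ and $\|T-T_0\|\le\tau$.

Assumption 3 is used only for ordinary sample covariances. The sign $\lesssim$ hides a factor depending only on $\kappa$.

The next result, proved in Appendix A, interprets the other assumptions for galaxy catalogs. Let $N_{\max}$ be the largest expected number of galaxies within $r_{\max}$ of a cell, and let
$$
g:=N_{\rm d}\max_{a,i}P_a^{-1}\sum_j\Theta_a^{ij}\mu_j .
$$
This edge factor compares the largest number of neighbors in a bin with the mean number. We denote the cell-averaged connected two-, three-, and four-point functions by $\xi,\zeta,\eta$.

**Proposition 1.** *Consider the bins (1) with $\omega_i=1/\mu_i$.*

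*(a) We have $\rho\le g(N_{\max}+1)/N_{\rm d}$. The second part of Assumption 1 holds if every $P_a\ge1$.*

*(b) Suppose that each of $|\xi|,|\zeta|,|\eta|$, with one or two arguments fixed and any others summed with weights $\mu$, is at most $\gamma$, where $\gamma\ge1$. Then Assumption 2 holds with $\kappa=2(1+\gamma)^2+10\gamma$.*

*(c) With $\delta$ denoting target minus reference, and the maximum taken over pairs lying in some bin,*
$$
\|T-T_0\|\le\max_{ij}\Big[|\delta\xi_{ij}|+2\sum_k|\delta\zeta_{ijk}|\mu_k+\tfrac12\sum_{kl}|\delta\eta_{ijkl}|\mu_k\mu_l\Big].
$$

The bound in (a) does not contain $B$. For a uniform survey of $10\,h^{-3}\mathrm{Gpc}^3$ and $r_{\max}=200\,h^{-1}$Mpc, $N_{\max}/N_{\rm d}<0.004$. Part (c) shows that $\tau$ involves only connected configurations at least as wide as the smallest separation analyzed.

### 2.3. Bias and noise terms

**Lemma 1.** *Let $G_0:=G(\Sigma_0,\Sigma_0)$. Under Assumptions 2 and 4, $\|G_0\|\le\kappa^2$ and*
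$$
-\varepsilon G_0\preceq G(\Delta,\Sigma_0)\preceq\varepsilon G_0,\qquad -\varepsilon^2G_0\preceq G(\Delta,\Delta)\preceq\varepsilon^2G_0 .
$$

*Proof.* Write $\Delta=\Sigma_0^{1/2}F\Sigma_0^{1/2}$ with $\|F\|\le\varepsilon$, and put $\tilde A=\Sigma_0^{1/2}A_v\Sigma_0^{1/2}$. The three quadratic forms at $v$ are $\mathrm{tr}\,\tilde A^2\le\kappa^2|v|^2$, $\mathrm{tr}(\tilde AF\tilde A)$, and $\mathrm{tr}(\tilde AF\tilde AF)$. By the Cauchy–Schwarz inequality, the last two are at most $\varepsilon\,\mathrm{tr}\,\tilde A^2$ and $\varepsilon^2\,\mathrm{tr}\,\tilde A^2$ in absolute value. ∎

**Lemma 2.** *Let $U:=xx^T-\langle xx^T\rangle$, and define $U'$ likewise for an independent catalog. Under Assumptions 1 and 2, for any unit $v$ and fixed symmetric $H$,*
$$
\big\langle|G(U,H)v|^2\big\rangle\le\kappa\rho\|H\|^2,\qquad \big\langle|G(U,U')v|^2\big\rangle\le4\kappa^2B .
$$

*Proof.* Component $a$ of $G(U,H)v$ is the centered value of $x^TA_aHA_vx$. By Assumption 2, the first expectation is at most $\kappa$ times
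$$
\mathrm{tr}\Big(A_vH\sum_aA_a^2\,HA_v\Big)+\sum_i\omega_i\sum_a\big[(A_ae_i)\cdot(HA_ve_i)\big]^2 .
$$
By (4), this is at most $\rho\|HA_v\|_F^2\le\rho\|H\|^2$.

Component $a$ of $G(U,U')v$ is $\sum(A_a)_{ij}(A_v)_{kl}U_{ik}U'_{jl}$. We apply Assumption 2 first to $U$ with $U'$ fixed, and then to $U'$. This bounds the second expectation by
$$
\kappa^2\sum_a\sum_{ijkl}w_{ik}w_{jl}(A_a)_{ij}^2(A_v)_{kl}^2 .
$$
Expand $w_{ik}w_{jl}$. The term without $\omega$ gives $B$. Each of the two terms with one $\omega$ gives
$$
\sum_i\Big(\omega_i\sum_a|A_ae_i|^2\Big)|A_ve_i|^2\le B\rho,
$$
because the second matrix in (4) has rank at most $B$. The term with two factors $\omega$ is at most one by Assumption 1. The total is at most $4B$. ∎

The fluctuation of a single catalog thus enters with the small factor $\rho$. The number of bins appears only in the term that involves two catalogs.

## 3. Cross-catalog estimators

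### 3.1. Error of the estimators

Let $\hat G_k$ be the mean of $zz^T$ over all pairs of distinct catalogs of which exactly $k$ are targets, for $k=0,1,2$. Let $S$ and $S_0$ be the unbiased sample covariances of $Q$ over the targets and the references. We define
$$
\hat C_1:=S_0+2(\hat G_1-\hat G_0),\qquad \hat C_2:=S_0+\hat G_2-\hat G_0 .
$$
The estimator $\hat C_1$ needs one target, whereas $S$, $\hat G_2$, and $\hat C_2$ need $J\ge2$.

**Theorem 1.** *Under Assumptions 1–4,*
$$
\begin{aligned}
\mathcal E(S)&\lesssim B/J, & \mathcal E(\hat C_1)&\lesssim \rho/J+\varepsilon^4+\tau^2+B/M,\\
\mathcal E(S_0)&\lesssim\varepsilon^2+\tau^2+B/M,\quad & \mathcal E(\hat C_2)&\lesssim\rho/J+B/J^2+\tau^2+B/M .
\end{aligned}
$$
*One of these estimators, selected from the values of $J,B,\rho,\varepsilon,\tau$, has $\mathcal E\lesssim\Phi+B/M$, where*
$$
\Phi:=\min(\varepsilon^2,\rho/J)+\min(\varepsilon^4,B/J^2)+\min(\tau^2,B/J).\tag{5}
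$$
*Without any references, Assumptions 1 and 2 give $\mathcal E(\hat G_2)\lesssim\rho/J+B/J^2+\|T\|^2$.*

*Proof.* We start with the biases. From (2) and (3),
$$
\begin{aligned}
\langle\hat C_2\rangle-C&=T_0-T,\\
\langle\hat C_1\rangle-C&=T_0-T-G(\Delta,\Delta),\\
\langle S_0\rangle-C&=T_0-T-G(\Delta,\Delta)-2G(\Delta,\Sigma_0).
\end{aligned}
$$
Lemma 1 bounds their norms by $\tau$, $\tau+\kappa^2\varepsilon^2$, and $\tau+3\kappa^2\varepsilon$. The bias of $\hat G_2$ is $-T$.

For the noise we use the decomposition of Hoeffding (1948). Labeling the targets by $\alpha,\beta$, we get from (3)
$$
\hat G_2-G(\Sigma,\Sigma)=\frac2J\sum_\alpha G(U_\alpha,\Sigma)+\binom J2^{-1}\sum_{\alpha<\beta}G(U_\alpha,U_\beta).
$$
For any two distinct terms, some catalog occurs in only one of them, and averaging over that catalog gives zero. The terms are therefore uncorrelated, and Lemma 2 yields
$$
\big\langle|(\hat G_2-\langle\hat G_2\rangle)v|^2\big\rangle\le\frac{4\kappa^3\rho}{J}+\frac{8\kappa^2B}{J(J-1)} .
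$$
The same bound holds for $\hat G_0$ with $M$ in place of $J$. For $\hat G_1$ the same argument gives $\kappa^3\rho(1/J+1/M)+4\kappa^2B/(JM)$.

With $q:=Q-\langle Q\rangle$, the sample covariance satisfies
$$
S-C=\frac1J\sum_\alpha(q_\alpha q_\alpha^T-C)-\binom J2^{-1}\sum_{\alpha<\beta}\tfrac12(q_\alpha q_\beta^T+q_\beta q_\alpha^T).
$$
These terms are also uncorrelated. By Assumption 3 and Cauchy–Schwarz, each summand applied to $v$ has mean square at most $\kappa B$. Hence $\mathcal E(S)\le3\kappa B/J$, and the noise of $S_0$ is at most $3\kappa B/M$. Adding bias and noise proves the bounds for the individual estimators.

It remains to select one. If $\tau^2>B/J$, then $J\ge2$ and we use $S$. Otherwise the last term of $\Phi$ is $\tau^2$, and we use $S_0$ if $\varepsilon^2\le\rho/J$. If that also fails, the first term of $\Phi$ is $\rho/J$. We then use $\hat C_1$ if $\varepsilon^4\le B/J^2$, and otherwise $\hat C_2$, in which case $J\ge2$. ∎

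The proof uses the form of $Q$ only through (2) and Assumption 3. It therefore also applies to the split estimator with a finite random catalog, provided that $T$ is defined by (2) for that estimator and the assumptions hold.

### 3.2. Effective number of mocks and computational cost

For Gaussian fields the gain can be stated with its constant.

**Proposition 2.** *Fix $J$ and $B$. Consider a sequence of Gaussian target distributions and binnings with $\|\Sigma\|\le\kappa$, $\rho\to0$, and $C\to C_\infty$. The $J(J-1)/2$ cross counts converge jointly in distribution to independent $\mathcal N(0,C_\infty)$ vectors.*

*Proof.* The cross counts are uncorrelated, and each has covariance $C$. Any fixed linear combination of them is a centered quadratic form in standard Gaussian variables. Its matrix has bounded Frobenius norm. Its operator norm is $O(\sqrt\rho)$, since $A_v^2\preceq|v|^2\sum_aA_a^2$. The cumulants of order $k\ge3$ are multiples of the trace of the $k$th power of this matrix, and so tend to zero. ∎

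In this limit $\hat G_2$ has the scaled Wishart distribution with $J(J-1)/2$ degrees of freedom. Thus 25 catalogs do the work of about 300, and 448 that of about $10^5$.

It is not necessary to use all pairs of catalogs. By (3) and Lemma 2, $\langle|zz^Tv|^2\rangle\lesssim B$. Replacing each $\hat G_k$ by a mean over $L$ pairs drawn at random with replacement (Blom 1976) therefore adds $\lesssim B/L$ to the error. With $L=M$, the bounds for $\hat C_1$ and $\hat C_2$ are unchanged. The number of pair-counting runs is then a fixed multiple of that needed for $S_0$.

The simplest references are Poisson subcatalogs of the data density, for which $\Sigma_0=C_0=I$. Then $\langle\hat C_1\rangle=I+2G(\Delta,I)$. These two terms correspond to the leading Poisson term and the $\xi_{12}q_{12}$ term of K19. The missing $G(\Delta,\Delta)$ consists of the products $\xi_{ik}\xi_{jl}$ that their first approximation discards. Clustered references make this remainder small.

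### 3.3. Parameter errors

Suppose that $\langle Q\rangle=Z\vartheta$, where $Z$ is a known matrix of full column rank and $\vartheta$ is the parameter vector. We estimate $e\cdot\vartheta$ by $f\cdot Q$, with weights satisfying $Z^Tf=e$.

**Proposition 3.** *Assume $0\prec\lambda I\preceq C\preceq\Lambda I$, and let $\hat C$ be independent of the catalog being analyzed. Form $\hat C^+$ by raising all eigenvalues of $\hat C$ below $\lambda/2$ to $\lambda/2$. Let $\hat f$ and $f_*$ minimize $f^T\hat C^+f$ and $f^TCf$ subject to $Z^Tf=e$. Then*
$$
\mathrm{Var}(\hat f\cdot Q)\le\big[1+c\,\mathcal E(\hat C)\big]\,\mathrm{Var}(f_*\cdot Q),
$$
*where $c$ depends only on $\lambda$ and $\Lambda$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $\hat C$ with eigenvalue below $\lambda/2$. Integrating the derivative of $e^{t\hat C}\Pi e^{-tC}$ gives
$$
\Pi=\int_0^\infty e^{t\hat C}\Pi\,(C-\hat C)\,e^{-tC}\,dt .
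$$
Since $e^{-tC}$ is not random, Minkowski's inequality gives $\langle|\Pi v|^2\rangle\le4\lambda^{-2}\mathcal E(\hat C)|v|^2$. The identity $\hat C^+-C=(I-\Pi)(\hat C-C)+\Pi(\lambda I/2-C)$ then gives
$$
\mathcal E(\hat C^+)\le(1+4\Lambda^2/\lambda^2)\,\mathcal E(\hat C).
$$

Put $h=\hat f-f_*$. The two minimizations imply $h^T\hat C^+\hat f=0=h^TCf_*$. Hence $h^T\hat C^+h=-h^T(\hat C^+-C)f_*$, and $|h|\le2\lambda^{-1}|(\hat C^+-C)f_*|$. The excess variance is $\langle h^TCh\rangle$, which is at most $4\Lambda\lambda^{-3}\mathcal E(\hat C^+)\,f_*^TCf_*$. ∎

The inflation $B/J$ of Dodelson & Schneider is thus replaced by one of order at most $\Phi+B/M$. If the observed catalog is itself the target, Theorem 1 still controls the error bars of fixed combinations of bins, but Proposition 3 does not apply.

## 4. Optimality

We now allow any estimator, with access to the complete target catalogs and exact knowledge of the reference distribution. We consider $B=2b$ band powers of a map, with $m$ modes in each band. Thus $x\in\mathbb R^{mB}$ and $A_a=\Pi_a/\sqrt m$, where the $\Pi_a$ project onto orthogonal $m$-dimensional subspaces. We take $\omega=0$, so that $\rho=1/m$, and the reference distribution is $\mathcal N(0,I)$.

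**Theorem 2.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For all $b,m,J\ge1$, all $\varepsilon,\tau\in[0,1]$, and every estimator $\hat C$ in this setting, some target distribution satisfies Assumptions 1–4 with $\kappa=\kappa_0$ and has $\mathcal E(\hat C)\ge c\,\Phi$.*

We use Assouad's method (see Tsybakov 2009). The random coupling in Sect. 4.3 is modeled on lower bounds for signal detection in regression (Ingster et al. 2010). The optimality of first-order corrections to an imperfect model was studied for scalar functionals by Balakrishnan et al. (2023).

It suffices to obtain each term of (5) separately. Assumptions 2 and 3 are verified for the three constructions in Appendix B.

### 4.1. Reduction to testing

We call $b$ of the bands *sources* and the other $b$ *responses*. We draw $u$ uniformly from $\{0,1\}^b$, with one entry for each response band. We then choose a target distribution depending on $u$, and possibly on further random variables. Suppose that, for a fixed unit vector $v$ and numbers $c_0$ and $\delta>0$, the following hold.

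- (i) Changing one entry of $u$ from 0 to 1 changes the law of the $J$ catalogs, given $u$, by a Kullback–Leibler divergence of at most $1/8$.
- (ii) If $u_a=0$, then $(Cv)_a=c_0$. Given $u_a=1$, we have $(Cv)_a\ge c_0+\delta/\sqrt b$ with probability at least $0.83$.
- (iii) The target distribution satisfies the assumptions with probability at least $0.98$.

By Pinsker's inequality, the laws in (i) are within total variation distance $1/4$. Any guess of $u_a$ is therefore wrong with probability at least $3/8$. We apply this to the guess that compares $(\hat Cv)_a$ with $c_0+\delta/(2\sqrt b)$.

With probability at least $3/8-0.17-0.02>1/6$, the target distribution is admissible and $|[(\hat C-C)v]_a|\ge\delta/(2\sqrt b)$. Summing over the response bands shows that some admissible distribution has
$$
\mathcal E(\hat C)\ge\delta^2/24.\tag{6}
$$

To verify (i) we use
$$
\mathrm{KL}\big[\mathcal N(0,I+F)\,\big\|\,\mathcal N(0,I)\big]=\tfrac12\mathrm{tr}\,[F-\log(I+F)]\le\tfrac12\|F\|_F^2,\tag{7}
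$$
which holds for $F\succeq-I/2$.

### 4.2. The first term

Let $x$ be Gaussian with $\Sigma=I+\theta\,\Pi_u$, where $\Pi_u:=\sum_au_a\Pi_a$. Let $v$ equal $b^{-1/2}$ on the response bands and zero elsewhere. Then $T=0$ and $(Cv)_a=(1+\theta u_a)^2/\sqrt b$, so (ii) holds with $\delta=2\theta$.

By (7), the divergence in (i) is at most $Jm\theta^2/2$. The choice $\theta^2=\min(\varepsilon^2,\rho/4J)$ satisfies (i) and (iii), and (6) gives the first term of (5).

### 4.3. Coupled bands

The other two terms come from one construction. Let $d:=mb$, and let the source part $s\in\mathbb R^d$ of a catalog be standard Gaussian. Response band $a$ is
$$
t_a=\sqrt{\theta u_a}\,W_as+\sqrt{1-\theta u_a}\;y_a,\qquad\theta\le1/3 .
$$
Here $y_a\in\mathbb R^m$ is standard Gaussian noise, and $W_a$ is an $m\times d$ matrix with $\mathcal N(0,1/d)$ entries. All these variables are independent. We now let $v$ equal $b^{-1/2}$ on the source bands and zero elsewhere, and take $c_0=0$.

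Suppose that $n$ catalogs share the same matrices $W_a$. We condition on $u$ and on the source parts, and average over the $W_a$. The response modes are then independent. The $n$ values of any one mode in band $a$ are distributed as
$$
\mathcal N\big(0,\;I+\theta u_a(\Gamma-I)\big),\qquad\Gamma_{\alpha\beta}:=s_\alpha\cdot s_\beta/d .
$$
We have $\Gamma\succeq0$ and $\langle\|\Gamma-I\|_F^2\rangle=n(n+1)/d$. The law of the source parts does not depend on $u$. By (7), changing one $u_a$ therefore gives a divergence of at most
$$
\frac{\theta^2}{b}\,\frac{n(n+1)}2 .\tag{8}
$$

**The second term.** Let all $J$ catalogs share the $W_a$, and regard these matrices as part of the target distribution. This distribution is Gaussian, so $T=0$.

Let $W$ be the $d\times d$ matrix formed by stacking the $W_a$. The off-diagonal block of $\Sigma-I$ is $\sqrt\theta\,\Pi_uW$, and its response block is $\theta\,\Pi_u(WW^T-I)\Pi_u$. The standard bound
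$$
\Pr(\|W\|>2+t)\le e^{-dt^2/2}
$$
(Davidson & Szarek 2001, Theorem II.13) gives $\|W\|\le5$ with probability above $0.98$. In that event $\|\Sigma-I\|\le5\sqrt\theta+25\theta$, so (iii) holds if $\theta\le\varepsilon^2/100$.

For a response band,
$$
(Cv)_a=\frac{\theta u_a}{\sqrt b}\,\frac{\|W_a\|_F^2}{m}.
$$
The last factor is distributed as $\chi^2_\nu/\nu$ with $\nu=md$. By the Chernoff bound, it is below $1/100$ with probability at most $(e/100)^{\nu/2}<0.17$. Thus (ii) holds with $\delta=\theta/100$. By (8) with $n=J$, we may take
$$
\theta^2=\min\Big(\frac{\varepsilon^4}{10^4},\ \frac{b}{4J(J+1)}\Big),
$$
and (6) gives the second term.

**The third term.** Now draw new $W_a$ for each catalog, and take the resulting mixture as the target distribution. Given $s$, the response modes are independent centered Gaussians with variances
$$
\sigma_a^2=1+\theta u_a(r-1),\qquad r:=|s|^2/d .\tag{9}
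$$
Hence $\Sigma=I$ and $T=C-I$.

We have $\langle Q_a|s\rangle=\sqrt{m/2}\,\sigma_a^2$, $\mathrm{Var}(Q_a|s)=\sigma_a^4$, and $\mathrm{Var}(r)=2/d$. It follows that the source block of $T$ vanishes, and that its entry between response band $a$ and any source band is $\theta u_a/b$. Its response block is
$$
\theta^2uu^T/b+2\theta^2\,\mathrm{diag}(u)/d .
$$
Therefore $\|T\|\le\theta+3\theta^2\le2\theta$ and $(Cv)_a=\theta u_a/\sqrt b$, so (ii) holds with $\delta=\theta$.

By (8) with $n=1$, the divergence for $J$ catalogs is at most $J\theta^2/b$. We take $\theta^2=\min(\tau^2/9,\,b/8J)$, and (6) gives the third term. This proves Theorem 2. ∎

The two cases explain the two powers of $J$ in (5). A coupling common to all catalogs leaves a trace in every pair of them. A coupling that changes between catalogs can be seen only within each one.

## 5. Higher-order correlation functions

We return to galaxy catalogs, with $\omega_i=1/\mu_i$. Let the $\Theta_a$ be disjoint, permutation-symmetric bins of $N$-tuples of distinct cells, with all separations at most $r_{\max}$. We define
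$$
P_a:=\sum\Theta_a\,\mu_{i_1}\cdots\mu_{i_N},\qquad A_a:=\Theta_a\sqrt{\mu_{i_1}\cdots\mu_{i_N}/P_a},\qquad Q_a:=\frac{A_a\cdot x^{\otimes N}}{\sqrt{N!}} .
$$
Up to normalization, $Q$ is the estimator of Szapudi & Szalay (1998) for a known mean density.

Put $G(H_1,\dots,H_N)_{ab}:=A_a\cdot(H_1\otimes\dots\otimes H_N)A_b$ and $T:=C-G(\Sigma,\dots,\Sigma)$. For $N\ge3$ this $T$ also contains two-point contractions within a tuple, so a bound on $\tau$ asks more of the references.

Let $h_k$ be the largest value, over $a$ and $i_1,\dots,i_k$, of
$$
P_a^{-1}\sum_{i_{k+1},\dots,i_N}\Theta_a\,\mu_{i_{k+1}}\cdots\mu_{i_N}.
$$
We set $\rho_k:=\min\{(N_{\max}+1)^kh_k,\,2^kB\}$ for $1\le k<N$, and $\rho_N:=2^NB$.

The cross count of $N$ distinct catalogs is $z_a:=A_a\cdot(x_1\otimes\dots\otimes x_N)$. Let $\hat G_j$ be the mean of $zz^T$ over sets containing exactly $j$ targets. For $1\le p\le\min(N,J)$ and $M\ge N$, define
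$$
\hat C_p:=S_0+\sum_{k=1}^p\binom Nk\sum_{j=0}^k(-1)^{k-j}\binom kj\hat G_j .\tag{10}
$$

**Theorem 3.** *If all $h_k\le1$ and Assumptions 2–4 hold, then, up to a factor depending only on $\kappa$ and $N$,*
$$
\mathcal E(\hat C_p)\lesssim\sum_{k=1}^p\frac{\rho_k}{J^k}+\varepsilon^{2p+2}\,\mathbf 1_{p<N}+\tau^2+\frac BM .
$$

*Proof.* By symmetry,
$$
G(\Sigma,\dots,\Sigma)=\sum_{k=0}^N\binom NkG(\Delta,\dots,\Delta,\Sigma_0,\dots,\Sigma_0),
$$
with $k$ arguments equal to $\Delta$. The $k$th matrix has norm at most $\kappa^N\varepsilon^k$ and is the expectation of the inner sum in (10). This gives the bias terms.

For the noise, consider $G(U_1,\dots,U_k,H)v$, where $H$ is a tensor product of $N-k$ field covariances. Let $\mathbf i,\mathbf i'$ be $k$-tuples of cells, and put $f_{\mathbf i'}:=HA_v(\mathbf i',\cdot)$. Then $\sum_{\mathbf i'}|f_{\mathbf i'}|^2\le\|H\|^2$. Applying Assumption 2 once for each $U_l$ bounds the mean square by
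$$
\kappa^k\sum_{\mathbf i'}\Big\{\sum_{\mathbf i}\prod_{l=1}^kw_{i_li'_l}\sum_a\big[A_a(\mathbf i,\cdot)\cdot f_{\mathbf i'}\big]^2\Big\}.
$$

We bound the expression in braces in two ways. First, Cauchy–Schwarz and expansion of the product give $B\sum_j\binom kjh_j\,|f_{\mathbf i'}|^2\le2^kB|f_{\mathbf i'}|^2$, where $h_0=1$.

Second, let $k<N$. Since the bins are disjoint, the sum over $a$ is at most
$$
h_k\,\mu_{i_1}\cdots\mu_{i_k}\sum_{\mathbf j}f_{\mathbf i'}(\mathbf j)^2,
$$
where the first cell of $\mathbf j$ lies within $r_{\max}$ of every $i_l$. For fixed $\mathbf j$, each sum $\sum_{i_l}w_{i_li'_l}\mu_{i_l}$ is at most $N_{\max}+1$. This gives $(N_{\max}+1)^kh_k|f_{\mathbf i'}|^2$. The mean square is therefore $\lesssim\rho_k$.

We now expand each $\hat G_j$ into uncorrelated terms, as in Theorem 1. The terms with $k$ target factors $U$ and $l$ reference factors contribute $\lesssim\rho_{k+l}J^{-k}M^{-l}$, which is $\lesssim B/M$ when $l\ge1$. The noise of $S_0$ is bounded as before. ∎

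A single target catalog therefore squares the two-point mismatch at every order $N$, at a cost $\rho_1$ in noise. If $\rho_k\lesssim B^{k/N}$ for all $k$, then $J\gg B^{1/N}$ makes the target noise of $\hat C_N$ small. We have not proved a matching lower bound for $N\ge3$.

## 6. Conclusions

Under moment bounds, Eq. (5) is the worst-case optimal error of a two-point covariance matrix estimated from $J$ accurate catalogs and unlimited approximate ones. Its three terms describe three different limits. The part of the mock error that is linear in the two-point mismatch can be measured from one catalog, with noise independent of the number of bins. The quadratic part requires of order $\sqrt B$ catalogs. An unknown connected part requires of order $B$, as with the sample covariance.

This also gives the balance of catalogs. Suppose that the goal is a root mean square error of order $\delta$, and that $\tau\le\delta$ and $\rho\le\delta^2$. Then of order $B/\delta^2$ approximate mocks are sufficient. They can be combined with one accurate catalog if $\varepsilon\le\sqrt\delta$, and otherwise with of order $\sqrt B/\delta$ accurate catalogs.

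The lower bound concerns methods that assume no further structure. Homogeneity, a known correlation length, or a physical model of the connected part can do better in particular cases. Our constants grow with the clustering strength through $\kappa$, and we have not tested the estimators on simulations. Their performance for a given survey remains to be measured.

## Appendix A: Proof of Proposition 1

(a) For fixed $i$, the vectors $A_ae_i$ have disjoint supports, lying within $r_{\max}$ of cell $i$. Their squared norms are at most $g\mu_i/N_{\rm d}$. For any vector $f$ it follows that
$$
\sum_a(f\cdot A_ae_i)^2\le\frac{g\mu_i}{N_{\rm d}}\sum_{j\text{ within }r_{\max}\text{ of }i}f_j^2 .
$$
Summing over $i$ bounds the first term of (4) by $gN_{\max}/N_{\rm d}$. Multiplying by $\omega_i$ bounds the second by $g/N_{\rm d}$. Finally, $\omega_i\omega_j\sum_a(A_a)_{ij}^2\le\max_aP_a^{-1}$.

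(b) We have $\Sigma_{ij}=\delta_{ij}+\sqrt{\mu_i\mu_j}\,\xi_{ij}$. The inequality $2|f_if_j|\sqrt{\mu_i\mu_j}\le f_i^2\mu_j+f_j^2\mu_i$ gives $\|\Sigma\|\le1+\gamma$.

We may take $F$ symmetric. With $\phi_{ij}:=F_{ij}/\sqrt{\mu_i\mu_j}$,
$$
\mathrm{Var}(x^TFx)=2\,\mathrm{tr}(F\Sigma F\Sigma)+\sum_{ijkl}\phi_{ij}\phi_{kl}\,\mathrm{cum}(n_i,n_j,n_k,n_l).\tag{A.1}
$$
The first term is at most $2(1+\gamma)^2\|F\|_F^2$.

The cumulant is a sum over the 15 partitions of its four arguments. A partition contributes only when the indices within each block coincide. It then gives one factor $\mu$ per block, multiplied by $1$, $\xi$, $\zeta$, or $\eta$ for one, two, three, or four blocks. Ten partitions separate the first two arguments and five join them, so
$$
\sum_{kl}|\mathrm{cum}(n_i,n_j,n_k,n_l)|\le10\gamma\mu_i\mu_j+5\gamma\mu_i\delta_{ij}.
$$
Using $2|\phi_{ij}\phi_{kl}|\le\phi_{ij}^2+\phi_{kl}^2$, we bound the last term of (A.1) by $10\gamma\sum_{ij}w_{ij}F_{ij}^2$.

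(c) Take $F=A_v$ with $|v|=1$. Then $\phi_{ii}=0$ and $\sum\phi_{ij}^2\mu_i\mu_j=1$. Only partitions that separate $i$ from $j$ and $k$ from $l$ contribute, and (A.1) gives
$$
v^TTv=\sum\phi_{ij}^2\xi_{ij}\mu_i\mu_j+2\sum\phi_{ij}\phi_{ik}\zeta_{ijk}\mu_i\mu_j\mu_k+\tfrac12\sum\phi_{ij}\phi_{kl}\eta_{ijkl}\mu_i\mu_j\mu_k\mu_l .
$$
We subtract the same expression for the reference and bound each product of two factors $\phi$ by half the sum of their squares. This proves (c). ∎

## Appendix B: Moments of the distributions in Sect. 4

A centered quadratic form in Gaussian variables has fourth moment at most 15 times its squared variance. The admissible Gaussian targets of Sect. 4, and the reference, have $\|\Sigma\|\le2$. They therefore satisfy Assumption 2 with constant 8 and Assumption 3 with constant 240.

For the mixture (9) we have $\sigma_a^2\le1+r$. The first four moments of $r$ are at most $1,3,15,105$. Let $F$ be symmetric, with source and response blocks $F_{ss},F_{ts},F_{tt}$. Then
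$$
\mathrm{Var}(x^TFx\,|\,s)\le4(1+r)|F_{ts}s|^2+2(1+r)^2\|F_{tt}\|_F^2 .
$$
Since the direction of $s$ is uniform and independent of $r$, the expectation of this bound is at most $16\|F_{ts}\|_F^2+12\|F_{tt}\|_F^2$.

Up to a constant, $\langle x^TFx\,|\,s\rangle=s^T(F_{ss}+hI)s$, where $h=\theta\,\mathrm{tr}(\Pi_uF_{tt})/d$. We have $\|hI\|_F\le\|F_{tt}\|_F$, so this conditional mean has variance at most $4\|F_{ss}\|_F^2+4\|F_{tt}\|_F^2$. Assumption 2 thus holds with constant 16.

Given $s$, the variable $v\cdot Q-\langle v\cdot Q|s\rangle$ is a centered Gaussian quadratic form with variance at most $(1+r)^2$. Its fourth moment is at most $15\langle(1+r)^4\rangle\le2820$. The conditional mean is, up to a constant, a quadratic form in $s$ with variance at most $\|C\|\le2$. Its centered fourth moment is at most 60. Assumption 3 therefore holds with constant $8(2820+60)$, and we may take $\kappa_0=23\,040$.
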